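\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\cqfd}{\hfill$\Box$}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{How far the truncation model for species richness survives subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncation model of Koladjo, Ohannessian and Gassiat gives rare species a parametric abundance law, and abundant species an arbitrary law supported beyond a threshold $\tau$. We suppose that this model holds in a population of $N$ species and that each individual is recorded with a known probability $p<1/2$, so that abundant species can appear rare. For smooth identifiable parametric families, and $N$ known up to a factor of two, we show that the Gaussian limit of their estimator remains attainable when $\tau/\log N$ tends to a limit larger than
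\[
c_*=\frac1{2\pi}\cot\frac{\pi p}{2(1-p)} .
\]
If the rare law has a subexponential tail, or if a fraction $1/(\sqrt N\log N)$ of the counts may be corrupted, this constant cannot be lowered, and we find the exact minimax exponent for all smaller thresholds. For light tails without corruption we bracket the constant. Estimators that pool the counts above a fixed level need a threshold at least $\pi^2/2$ times larger.
\end{abstract}

\section{Introduction}

In the species richness problem, one sees how often each of $D$ distinct species occurs in a sample and wishes to estimate the number $N\geq D$ of species that exist. For unrestricted Poisson mixtures, only one-sided confidence statements are possible \citep{ML07}. \citet{KOG}, henceforth KOG, propose a restriction that reflects how such data are treated in practice: rare species follow a parametric law, while abundant species follow an arbitrary law supported beyond a threshold $\tau$. They construct an efficient estimator in this model, of which the estimator of \citet{Ch84} is a special case.

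Their analysis requires the abundant component to put no mass at all on small counts. They ask in their conclusion whether this can be relaxed, and their own application shows why it matters. They forecast the vocabulary of a play from a part of it, and a word that is frequent in the whole play may be rare in the part. We idealize this situation by assuming the truncation model for the population and keeping each individual with probability $p$. The abundant component then becomes a binomial mixture, over the number of trials, that charges every small count.

The closest earlier result is that of \citet{PW21} on counting the colors in an urn from a fraction $p$ of its balls. With no restriction on the class sizes, the best normalized error for $n$ balls is $n^{-\min\{p/(1-p),1\}/2}$, up to logarithmic factors. The underlying complex analysis, on discs tangent to the unit circle, goes back to \citet{PSW17}. \citet{Er26} improves the logarithmic factors in the related prediction problem. The effect of a minimal abundance was studied for multinomial sampling by \citet{WY19}. When the smallest expected count is of logarithmic order, their bounds give the exponent of the risk up to constant factors. These works have no parametric component and do not address efficiency.

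We make the following contributions, for a known $p<1/2$, for $N$ known up to a factor of two, and under the regularity assumptions of Section~\ref{sec:frame}.
\begin{itemize}
\item We prove a lower bound for all estimators. When $\tau\sim c\log N$ with $c<c_*$, the relative error is at least $N^{-\gamma(c)-o(1)}$ for an explicit $\gamma(c)<1/2$. This holds if the rare law has a subexponential tail, or if a vanishing fraction of the counts may be corrupted. A weaker bound holds for every rare family.
\item We attain the exponent $\gamma(c)$ for every rare family, with an estimator that does not need $\tau$. The value $\gamma(0)$ is the exponent of \citet{PW21}.
\item We show that for $c>c_*$ the overlap costs nothing to first order. One can attain the limit law that the KOG estimator would have in the absence of overlap.
\item We show that truncating the observed counts at a fixed level cannot achieve this unless $c\geq(\pi^2/2)c_*$.
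\end{itemize}

\section{Model and Estimator}

\subsection{Problem Statement}

The population abundances $K_1,\dots,K_N$ are independent, with the law of KOG:
\begin{equation}\label{eq:model}
f=qR_\theta+(1-q)F,\qquad q\in[\alpha,1),\quad\theta\in\Theta,\quad F\in\mathcal F_\tau .
\end{equation}
Here $\alpha\in(0,1)$ is fixed, and $\mathcal F_\tau$ is the set of distributions on $\{\tau+1,\tau+2,\dots\}$. Given $K_i=k$, the recorded count $X_i$ has the binomial law $b_k(x)=\binom kxp^x(1-p)^{k-x}$, where $p\in(0,1/2)$ is fixed and known. We observe only the positive counts $X_1^+,\dots,X_D^+$, and $n_x$ is the number of them equal to $x$.

For a summable sequence $\mu$, write $\tilde\mu=\sum_k\mu(k)b_k$. Thus $X_i$ has law $\tilde f$. We write $\langle\cdot,\cdot\rangle$ for the pairing of bounded and summable sequences, and $e_j$ for the indicator of $\{j\}$.

Asymptotics are indexed by a known nominal size $M\to\infty$. Let $\mathcal P_M(\tau)$ be the model above with $M\leq N\leq2M$. In the larger model $\mathcal P^\cor_M(\tau)$, the law of the $X_i$ is
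\[
g=(1-\varepsilon)\tilde f+\varepsilon Q,\qquad 0\leq\varepsilon\leq\varepsilon_M:=\frac1{\sqrt M\log M},
\]
where $Q$ is an arbitrary distribution on the nonnegative integers. The minimax risks are
\[
\mathcal R_M(\tau)=\inf_{\hat N}\sup_{\mathcal P_M(\tau)}\E\Big|\frac{\hat N}N-1\Big|,\qquad
\mathcal R^\cor_M(\tau)=\inf_{\hat N}\sup_{\mathcal P^\cor_M(\tau)}\E\Big|\frac{\hat N}N-1\Big| ,
\]
where the estimators may be randomized. Both models shrink as $\tau$ grows. Throughout,
\[
\rho=\frac p{1-p}\in(0,1),\qquad \kappa_*=\pi\tan\frac{\pi\rho}2,\qquad c_*=\frac1{2\kappa_*}.
\]

\subsection{Estimator of the Number of Species}

We call a bounded sequence $h$ a \emph{filter}. To each filter we attach the observable statistic
\begin{equation}\label{eq:T}
T(h)=\sum_{i=1}^D\{h(0)-h(X_i^+)\}=Nh(0)-\sum_{i=1}^Nh(X_i).
\end{equation}
Let $h^*(k)=\langle h,b_k\rangle$, so that $h^*(0)=h(0)$. The abundant species affect $\E T(h)$ through the \emph{leakage}
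\[
\beta_\tau(h)=\sup_{k>\tau}|h^*(k)| .
\]

Put $\xi=(u,v,\theta)=(N/M,\,qN/M,\,\theta)$, a point of $\mathcal K=[1,2]\times[\alpha,2]\times\Theta$. For a bounded sequence $H$, let $\Psi_H(\xi)=\langle H,ue_0-vR_\theta\rangle$. In $\mathcal P_M^\cor(\tau)$,
\begin{equation}\label{eq:bias}
|\E T(h)/M-\Psi_{h^*}(\xi)|\leq2\beta_\tau(h)+4\varepsilon_M\|h\|_\infty .
\end{equation}
Given real filters $h_1,\dots,h_J$, we therefore use the minimum distance estimator
\begin{equation}\label{eq:md}
\hat\xi\in\argmin_{\xi\in\mathcal K}\ \max_{j\leq J}\,|T(h_j)/M-\Psi_{h_j^*}(\xi)|,\qquad \hat N=M\hat u .
\end{equation}

It remains to choose the filters. The indicator $e_0$ has leakage $(1-p)^{\tau+1}$. The next result shows that a uniformly small correction reduces the leakage by an exponential factor, and gives the best exponent.

\begin{prop}\label{prop:filter}
\begin{itemize}
\item[$(i)$] Let $h$ be a real sequence tending to zero, and let $\kappa<\kappa_*$ and $\epsilon>0$. For all large $\tau$, there is a real filter $\bar h$ with $\|\bar h-h\|_\infty\leq\epsilon$ and $\beta_\tau(\bar h)\leq e^{-\kappa\tau}$.
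\item[$(ii)$] Let $\kappa>\kappa_*$ and $C\geq1$. For all large $\tau$, every filter with $h(0)=1$ and $\|h\|_\infty\leq C$ has $\beta_\tau(h)\geq e^{-\kappa\tau}$.
\end{itemize}
\end{prop}

\subsection{Relationship to Other Estimators}\label{sec:other}

Applied to the subsample with a truncation level $s$, the KOG estimator is $D+\hat m\tilde R_{\hat\theta}(0)$, where $(\hat m,\hat\theta)$ solves
\[
\sum_{x=1}^s\{n_x-m\tilde R_\theta(x)\}\ell_\theta(x)=0,\qquad \ell_\theta(x)=\big(1,\nabla_\theta\log\tilde R_\theta(x)\big).
\]
Let $J_s(\theta)=\sum_{x=1}^s\tilde R_\theta(x)\ell_\theta(x)\ell_\theta(x)^\top$. Define a filter by $h_\theta(0)=1$, $h_\theta(x)=0$ for $x>s$, and
\[
h_\theta(x)=-\tilde R_\theta(0)\,\ell_\theta(0)^\top J_s(\theta)^{-1}\ell_\theta(x),\qquad1\leq x\leq s .
\]
This filter is orthogonal to $\tilde R_\theta$ and to $\nabla\tilde R_\theta$.

Suppose for a moment that no abundant species had a recorded count at most $s$, and that the conditions of Theorem 2 of KOG held. Linearizing the equations above would give the error $-\sum_{i\leq N}h_\theta(X_i)+o_P(\sqrt N)$. This is asymptotically normal with variance $NV_s$, where
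\begin{equation}\label{eq:V}
V_s=q\langle h_\theta^2,\tilde R_\theta\rangle=q\big\{\tilde R_\theta(0)+\tilde R_\theta(0)^2\,\ell_\theta(0)^\top J_s(\theta)^{-1}\ell_\theta(0)\big\}.
\end{equation}
We take $V_s$ as the benchmark. Under overlap, truncation meets the following obstacle.

\begin{prop}\label{prop:pool}
Fix $s$. Suppose that $\tau/\log M\to c$, with $c\log\frac1{1-p}\leq\frac12$. Every estimator based on $(D,n_1,\dots,n_s)$ has maximal risk at least $M^{-c\log\frac1{1-p}-o(1)}$ over $\mathcal P_M(\tau)$.
\end{prop}

This covers the KOG estimator, including its version with a data-driven level in a bounded range. Such estimators need $c\geq c_{\rm pool}:=1/\{2\log\frac1{1-p}\}$ to reach the rate $M^{-1/2}$. Since $\kappa_*\geq\pi^2\rho/2$ and $\log\frac1{1-p}\leq\rho$, we have $c_{\rm pool}\geq(\pi^2/2)c_*$.

\section{Analysis of the Estimator}

\subsection{The framework}\label{sec:frame}

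\paragraph{Assumptions}
\begin{enumerate}
\item{} [Smoothness] $\Theta\subset\R^d$ is compact and convex. The map $\theta\mapsto R_\theta$ is continuously differentiable from a neighborhood of $\Theta$ into $\ell^1$, and $R_\theta(k)>0$ for all $k\geq0$.
\item{} [Identifiability] For some $\tau_0$, the map $(v,\theta)\mapsto(vR_\theta(k))_{1\leq k\leq\tau_0}$ is injective on $(0,\infty)\times\Theta$, and so is its differential at each point.
\end{enumerate}
We say that the family has a \emph{subexponential tail} if $\log R_\theta(k)=o(k)$ as $k\to\infty$, for at least one $\theta\in\Theta$.

The minimax exponent is defined by
\begin{equation}\label{eq:gamma}
\gamma(c)=\inf_{\rho<\sigma\leq1}\Big\{\frac\sigma2-c\log B(\sigma)\Big\},\qquad
B(\sigma)=\frac{\sin\frac\pi2(\sigma-\rho)}{\sin\frac\pi2(\sigma+\rho)} .
\end{equation}
We have $B(1)=1$ and
\begin{equation}\label{eq:logder}
\frac{B'(\sigma)}{B(\sigma)}=\frac{\pi\sin\pi\rho}{\cos\pi\rho-\cos\pi\sigma},
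\end{equation}
which decreases from $+\infty$ to $\kappa_*$ on $(\rho,1]$. For $0<c<c_*$, the infimum is therefore attained at the point $\sigma_c\in(\rho,1)$ given by
\[
\cos\pi\sigma_c=\cos\pi\rho-2\pi c\sin\pi\rho .
\]
The function $\gamma$ is continuous. It increases strictly from $\gamma(0)=\rho/2$ to $\gamma(c_*)=1/2$, and equals $1/2$ afterwards.

\subsection{Minimax Rates and Efficiency}

\begin{theo}\label{th:rate}
Under Assumptions 1--2, let $\tau\geq\tau_0$ and $\tau/\log M\to c\in[0,\infty)$.
\begin{itemize}
\item[$(i)$] $\mathcal R^\cor_M(\tau)=M^{-\gamma(c)+o(1)}$. The upper bound is attained by an estimator that does not depend on $\tau$.
\item[$(ii)$] If the family has a subexponential tail, then also $\mathcal R_M(\tau)=M^{-\gamma(c)+o(1)}$.
\item[$(iii)$] For every family, $\mathcal R_M(\tau)\geq M^{-\min\{\frac12,\ \gamma(c)+\frac c2\log\frac1{1-p}\}-o(1)}$.
\end{itemize}
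\end{theo}

In particular, a threshold $\tau=o(\log M)$ gives the exponent $p/\{2(1-p)\}$ for every family. Neither the parametric assumption nor the offset then improves on the exponent of the unrestricted urn problem. Above $c_*$, the full first-order performance is recovered.

\begin{theo}\label{th:eff}
Under Assumptions 1--2, $J_s(\theta)$ is nonsingular on $\Theta$ for all large $s$. For every $s$ with this property, there are thresholds $\tau_M=(c_*+o(1))\log M$ and an estimator $\hat N$ such that
\[
\frac{\hat N-N}{\sqrt{NV_s}}\ \longrightarrow\ \mathcal N(0,1)
\]
in Kolmogorov distance, uniformly over $\mathcal P^\cor_M(\tau_M)$.
\end{theo}

As the models are nested, this one estimator serves for every $c>c_*$.

\begin{remark}
For $1/2\leq p<1$, Theorem~\ref{th:eff} holds with $c_*=0$. Indeed, for any $\kappa$, consider the sequences $(z^x)_{x\geq0}$ with $|z|<1$ and $|1-p+pz|<e^{-\kappa}$. These $z$ form a nonempty open set, so the sequences span a dense subspace of the sequences tending to zero. Each has leakage $o(e^{-\kappa\tau})$. Hence Proposition~\ref{prop:filter}$(i)$ holds for every $\kappa$, and the proof of Theorem~\ref{th:eff} uses nothing else about $p$.
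\end{remark}

\section{Examples}

On compact convex parameter sets, Assumptions 1--2 hold for the Poisson family with $\tau_0=2$, and for the negative binomial family with $\tau_0=3$. They also hold, with $\tau_0=2$, for the Zipf family $R_\theta(k)\propto(k+1)^{-\theta}$, $\theta>1$. In each case $\theta$ is a smooth function of the ratios $R_\theta(k+1)/R_\theta(k)$, $1\leq k<\tau_0$. The first two families are those used by KOG. The third has a subexponential tail. Some values of the two critical constants are as follows.
\begin{center}
\begin{tabular}{lcccc}
$p$&$1/10$&$1/4$&$1/3$&$2/5$\\\hline
$c_*$&$0.903$&$0.276$&$0.159$&$0.092$\\
$c_{\rm pool}$&$4.746$&$1.738$&$1.233$&$0.979$\\\hline
\end{tabular}
\end{center}

When a third of the population is recorded, $c_*=1/(2\pi)$ and
\[
\gamma(c)=\frac14+\frac{\arcsin(2\pi c)}{2\pi}+c\log\frac{1+\sqrt{1-4\pi^2c^2}}{2\pi c},\qquad0<c\leq c_* .
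\]
For the Zipf family this is the exact exponent. For the Poisson and negative binomial families, it is exact in the corrupted model. Without corruption, Theorem~\ref{th:rate}$(iii)$ applies, and taking $\sigma=3/4$ in \eqref{eq:gamma} gives $\gamma(0.11)+0.055\log\frac32<0.495$. The critical constant for these two families therefore lies between $0.11$ and $0.16$.

\section{Conclusion}

We have measured how much separation between rare and abundant species the truncation model needs when less than half of the population is recorded. A threshold of logarithmic order is necessary and sufficient for the parametric rate. The constant $c_*$ is always sufficient, and it is sharp for subexponential tails or under slight corruption.

We have not determined the exact constant for light-tailed families without corruption, nor the factors $M^{o(1)}$, nor the limit law at $c=c_*$. All results are asymptotic, and we make no claim about the performance of the corrected filters in moderate samples.

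\appendix
\section{Proofs}

Below, $C$ denotes constants that depend neither on $M$ nor on the unknown parameters.

\subsection{A family of filters}

We use three complex variables, linked by
\[
\eta=\sigma+iy,\qquad w=\frac{\eta-\rho}{\eta+\rho},\qquad w=1-p+pz .
\]
Note that $\sum_xb_k(x)z^x=w^k$. For $\sigma'\geq0$, the half-plane $\sigma>\sigma'$ corresponds to the open disc with real diameter $(w(\sigma'),1)$. Thus the line $\sigma=0$ corresponds to $|w|=1$. Since $w(1)=1-2p$, the line $\sigma=1$ corresponds to $|z|=1$.

We write $\int_{(\sigma)}$ for the upward integral along a vertical line, and
\[
\ud\omega=\frac{\ud w}{2\pi i}=\frac{\rho\,\ud y}{\pi(\eta+\rho)^2}.
\]
On each line with $\sigma\geq0$, this measure has total variation at most $1$. By Cauchy's theorem, the line can be moved across any strip in which the integrand is bounded and holomorphic.

The function $B$ of \eqref{eq:gamma} is holomorphic on $0\leq\sigma\leq1$. Its only zero there is a simple one at $\rho$, and
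\begin{equation}\label{eq:modB}
|B(\eta)|^2=1-\frac{\sin\pi\sigma\,\sin\pi\rho}{\sin^2\frac\pi2(\sigma+\rho)+\sinh^2\frac\pi2y}.
\end{equation}
So $|B|=1$ on both edges of the strip, and $|B|$ increases with $|y|$ on each interior line. By \eqref{eq:logder}, $B(1+iy)=e^{i\vartheta(y)}$, where
\[
\vartheta'(y)=\varphi(y):=\frac{\pi\sin\pi\rho}{\cos\pi\rho+\cosh\pi y},\qquad\max\varphi=\varphi(0)=\kappa_* .
\]

For $t\in\R$, define
\[
h_t(x)=\int_{(1)}z^xB^{-\tau}e^{t\eta}\,\ud\omega ,
\]
which is real by conjugate symmetry. Then
\begin{equation}\label{eq:hstar}
h_t^*(k)=\int_{(\sigma)}w^kB^{-\tau}e^{t\eta}\,\ud\omega\qquad(\rho<\sigma\leq1).
\end{equation}
If $k>\tau$, the factor $w^k$ cancels the pole at $\rho$, and we can move the line to $\sigma=0$. Hence
\begin{equation}\label{eq:ht}
\|h_t\|_\infty\leq e^t,\qquad\beta_\tau(h_t)\leq1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:filter}$(i)$}

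Choose $\max(\kappa,0)<\kappa_1<\kappa_2<\kappa_*$. For a smooth complex function $\psi$ with compact support in the interval $\{\varphi>\kappa_2\}$, put
\[
h^\psi(x)=\int_{(1)}z^x\psi(y)\,\ud\omega .
\]
These sequences tend to zero by the Riemann--Lebesgue lemma. Suppose that $\mu\in\ell^1$ is orthogonal to all of them. Then $\sum_x\mu(x)z^x$ is continuous on the closed unit disc, holomorphic inside, and zero on an arc, so $\mu=0$. By the Hahn--Banach theorem, the $h^\psi$ are uniformly dense among the sequences tending to zero. Taking real parts increases neither the leakage nor the distance to a real sequence. It is therefore enough to treat $h=h^\psi$.

Let
\[
m(t)=\frac1{2\pi}\int\psi(y)e^{i\{\tau\vartheta(y)-ty\}}\,\ud y .
\]
Fourier inversion gives $\psi=\int m(t)e^{-t}B^{-\tau}e^{t\eta}\,\ud t$ on $\sigma=1$, and so $h^\psi=\int m(t)e^{-t}h_t\,\ud t$. Define
\[
\bar h=\int_{\kappa_1\tau}^\infty m(t)e^{-t}h_t\,\ud t .
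\]
By \eqref{eq:ht}, $\beta_\tau(\bar h)\leq\|\psi\|_1e^{-\kappa_1\tau}$, which is at most $e^{-\kappa\tau}$ for large $\tau$.

For $t<\kappa_1\tau$, the derivative of the phase on the support of $\psi$ is at least $\kappa_2\tau-t\geq(\kappa_2-\kappa_1)\tau$. The next two derivatives are $O(\tau)$. Two integrations by parts give $|m(t)|\leq C(\kappa_2\tau-t)^{-2}$. Hence
\[
\|\bar h-h^\psi\|_\infty\leq\int_{-\infty}^{\kappa_1\tau}|m(t)|\,\ud t=O(1/\tau).
\]
Part $(ii)$ is proved in Section~\ref{sec:last}.\cqfd

\subsection{Proof of the upper bound in Theorem~\ref{th:rate}}

We first control the estimator \eqref{eq:md}.

\begin{lem}\label{lem:md}
Let $\mathcal H$ be a set of bounded real sequences. Suppose that every summable sequence orthogonal to $\mathcal H$ vanishes on $\{0,\dots,\tau_0\}$. Then there are $H_1,\dots,H_J\in\mathcal H$ with the following properties.
\begin{itemize}
\item[$(a)$] The map $\Psi=(\Psi_{H_j})_{j\leq J}$ has an injective differential at each point of $\mathcal K$.
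\item[$(b)$] Let $h_1,\dots,h_J$ be filters, depending on $M$, such that $h_j^*\to H_j$ pointwise and $\|h_j^*\|_\infty=O(1)$. For large $M$, throughout $\mathcal P_M^\cor(\tau)$,
\[
|\hat\xi-\xi|\leq C\max_j\Big\{\frac{|T(h_j)-\E T(h_j)|}M+\beta_\tau(h_j)+\varepsilon_M\|h_j\|_\infty\Big\}.
\]
\end{itemize}
\end{lem}

\paragraph{Proof}
Consider the compact set of triples $(\xi,\xi',\zeta)$ with $\xi,\xi'\in\mathcal K$, $|\zeta|=1$ and $\xi'-\xi=|\xi'-\xi|\zeta$. For each $H\in\mathcal H$, the function
\[
\int_0^1\nabla\Psi_H\big(\xi+t(\xi'-\xi)\big)\cdot\zeta\,\ud t
\]
is continuous on this set. It equals $\langle H,\mu\rangle$, where $\mu$ is a difference quotient or a directional derivative of $ue_0-vR_\theta$. By Assumption 2, $\mu$ does not vanish identically on $\{0,\dots,\tau_0\}$. These functions thus have no common zero, and by compactness finitely many of them have none. This gives $(a)$, and also $|\Psi(\xi)-\Psi(\xi')|\geq|\xi-\xi'|/C$ on $\mathcal K$.

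The sequences $R_\theta$ and their partial derivatives form a compact subset of $\ell^1$. Hence $\Psi_{h_j^*}\to\Psi_{H_j}$ in $C^1(\mathcal K)$. Since $\mathcal K$ is convex, the last inequality holds for $(\Psi_{h_j^*})_j$ when $M$ is large, with $2C$ in place of $C$. Now $(b)$ follows from \eqref{eq:md}, the triangle inequality and \eqref{eq:bias}.\cqfd

\bigskip
Fix $\delta>0$ and $0\leq c<c_*$, and take $\tau=\max(\tau_0,\lfloor c\log M\rfloor)$. We construct filters as in Lemma~\ref{lem:md}$(b)$ such that
\begin{equation}\label{eq:need}
\beta_\tau(h_j)+M^{-1/2}\|h_j\|_\infty\leq M^{-\gamma(c)+\delta/2+o(1)} .
\end{equation}

\paragraph{The case $c=0$.}
Let $t=\frac12\log M$. For $0\leq j\leq\tau_0$, let $P_j(w)$ be the Taylor polynomial of degree $j$ of $e^{-t(\eta-\rho)}$ at $w=0$. It is $O(t^j)$ on the unit disc. Put
\[
h_j(x)=\int_{(1)}z^xw^{-j-1}P_j(w)e^{t(\eta-\rho)}\,\ud\omega .
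\]
Then $\|h_j\|_\infty\leq Ct^je^{t(1-\rho)}$. In the integral for $h_j^*(k)$, the integrand is $w^{k-j-1}\{1+O(w^{j+1})\}$ near $w=0$. Moving the line to $\sigma=0$ therefore gives
\[
h_j^*(k)=e_j(k)+O(t^je^{-t\rho}),
\]
uniformly in $k$. This proves \eqref{eq:need}, with $\mathcal H=\{e_0,\dots,e_{\tau_0}\}$.

\paragraph{The case $c>0$.}
Fix $\lambda\in[1,1+\delta]$. Let $t=\frac\lambda2\log M$ and $S(\eta)=t\eta-\tau\log B(\eta)$. On $(\rho,1]$, the function $S$ is minimal at a point $\sigma_M\to\sigma_{c/\lambda}\in(\rho,1)$. There, $S'=0$ and $S''$ is positive and of order $\log M$. Nearby, $S'''=O(\log M)$. By \eqref{eq:modB}, on the line $\sigma=\sigma_M$,
\[
|B^{-\tau}e^{t\eta}|\leq\exp\{S(\sigma_M)-\tau\min(y^2,1)/C\}.
\]
Laplace's method applied to \eqref{eq:hstar} on this line gives
\[
Z:=h_t(0)\asymp\frac{e^{S(\sigma_M)}}{\sqrt{\log M}},\qquad\|h_t^*\|_\infty=O(Z),\qquad\frac{h_t^*(k)}Z\to w(\sigma_{c/\lambda})^k .
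\]
Since $\lambda\geq1$, we have $S(\sigma_M)\geq(\gamma(c)+o(1))\log M$. By \eqref{eq:ht}, the filter $h_t/Z$ satisfies \eqref{eq:need}. As $\lambda$ varies, $w(\sigma_{c/\lambda})$ covers a nondegenerate subinterval of $(0,1)$. The corresponding geometric sequences form a set $\mathcal H$ to which no nonzero summable sequence is orthogonal, so Lemma~\ref{lem:md} applies.

\paragraph{Choice of the threshold.}
By Hoeffding's inequality, $|T(h)-\E T(h)|\leq\|h\|_\infty\sqrt M\log M$ outside an event of probability at most $2e^{-(\log M)^2/4}$. For each $c\in[0,c_*)$, we have thus obtained an estimator $\hat N_c$ such that, for large $M$,
\[
|\hat N_c-N|\leq M^{1-\gamma(c)+\delta}\quad\text{with probability at least }1-1/M .
\]
This holds uniformly over $\mathcal P_M^\cor(\tau)$, for all $\tau\geq\max(\tau_0,\lfloor c\log M\rfloor)$.

We combine these estimators by the method of \citet{Lep}. Choose $0=c_0<\dots<c_L<c_*$ such that $\gamma(c_{l+1})\leq\gamma(c_l)+\delta$ and $\gamma(c_L)\geq\frac12-\delta$. Let $I_l$ be the closed interval with center $\hat N_{c_l}$ and radius $M^{1-\gamma(c_l)+\delta}$. Starting from $[M,2M]$, intersect successively with $I_0,I_1,\dots$ for as long as the result is nonempty. Let $\hat N$ be the midpoint of the last nonempty intersection.

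Given $\tau\geq\tau_0$, let $l$ be the largest index with $c_l\leq\tau/\log M$. With probability at least $1-(L+1)/M$, we have $N\in I_0\cap\dots\cap I_l$, and then $\hat N\in I_l$. The risk is therefore at most
\[
2M^{-\gamma(\tau/\log M)+2\delta}+(L+1)/M .
\]
This holds for all $\tau\geq\tau_0$ once $M$ exceeds a bound depending on $\delta$. Letting $\delta\to0$ slowly enough with $M$ completes the proof.\cqfd

\subsection{Proof of Theorem~\ref{th:eff}}

Take $\mathcal H=\{e_j^*:j\geq0\}$. If $\mu$ is orthogonal to $\mathcal H$, then $\tilde\mu=0$. The function $\sum_k\mu(k)w^k$ then vanishes on a disc, so $\mu=0$. Lemma~\ref{lem:md} thus provides a finite subset of $\{e_0^*,\dots,e_{s'}^*\}$, for some $s'$. By part $(a)$, the sequences $e_0$, $\tilde R_\theta$ and the $d$ partial derivatives of $\tilde R_\theta$ are linearly independent on $\{0,\dots,s'\}$. Equivalently, $J_{s'}(\theta)$ is nonsingular, and so is $J_s(\theta)$ for $s\geq s'$. Now fix any $s$ as in the theorem, and enlarge $s'$ if necessary so that $s'\geq s$.

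For each integer $l\geq1$, apply Proposition~\ref{prop:filter}$(i)$ with $\epsilon=1/l$, with $\tau=\lceil(c_*+1/l)\log M\rceil$, and with $\kappa<\kappa_*$ such that $\kappa(c_*+1/l)>1/2$. Let $l\to\infty$ slowly with $M$. This gives thresholds $\tau_M=(c_*+o(1))\log M$, tending to infinity, and filters $\bar e_0,\dots,\bar e_{s'}$ such that
\begin{equation}\label{eq:ebar}
\|\bar e_j-e_j\|_\infty\to0,\qquad\beta_{\tau_M}(\bar e_j)=o(M^{-1/2}).
\end{equation}
All remainders below are uniform over $\mathcal P_M^\cor(\tau_M)$. By Lemma~\ref{lem:md}$(b)$ and Chebyshev's inequality, \eqref{eq:md} gives a preliminary estimator with $\hat\theta-\theta=O_P(M^{-1/2})$.

We look for a filter $\bar h_\theta=\sum_{j\leq s}a_j(\theta)\bar e_j$ satisfying
\begin{equation}\label{eq:orth}
\bar h_\theta(0)=1,\qquad\langle\bar h_\theta,\tilde R_\theta\rangle=0,\qquad\langle\bar h_\theta,\nabla\tilde R_\theta\rangle=0 .
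\end{equation}
The matrix of this linear system converges, uniformly in $\theta$, to the matrix obtained with $e_j$ in place of $\bar e_j$. The limit is continuous in $\theta$, and it has full row rank because $J_s(\theta)$ is nonsingular. The limiting system is solved by $a_j=h_\theta(j)$. For large $M$, the solution of \eqref{eq:orth} nearest to this one therefore exists and converges to it uniformly in $\theta$.

Set $\hat N=T(\bar h_{\hat\theta})$. By \eqref{eq:T}, with $g$ the law of the $X_i$,
\[
N-\hat N=N\langle\bar h_{\hat\theta},g\rangle+\sum_{j\leq s}a_j(\hat\theta)\sum_{i=1}^N\{\bar e_j(X_i)-\langle\bar e_j,g\rangle\}.
\]
By \eqref{eq:ebar}, \eqref{eq:orth} and Assumption 1,
\[
\langle\bar h_{\hat\theta},g\rangle=q\big\langle\bar h_{\hat\theta},\ \tilde R_\theta-\tilde R_{\hat\theta}-(\theta-\hat\theta)\cdot\nabla\tilde R_{\hat\theta}\big\rangle+o(M^{-1/2})=o_P(M^{-1/2}).
\]
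Each inner sum is $O_P(\sqrt M)$. Replacing $\bar e_j$ by $e_j$ changes it by a centered variable of variance $o(M)$. Moreover $a_j(\hat\theta)-h_\theta(j)=o_P(1)$. Hence
\[
N-\hat N=\sum_{i=1}^N\{h_\theta(X_i)-\langle h_\theta,g\rangle\}+o_P(\sqrt M).
\]
Since $\tau_M\to\infty$, we have $g(x)-q\tilde R_\theta(x)\to0$ for $x\leq s$. The summands are thus uniformly bounded, with variance $V_s+o(1)$, and $V_s\geq\alpha\min_\Theta\tilde R_\theta(0)>0$. The Berry--Esseen theorem concludes the proof.\cqfd

\subsection{Proof of the lower bounds in Theorem~\ref{th:rate}}

The main step is to build a perturbation that moves mass from the abundant species to zero and is almost invisible after subsampling. We use a Blaschke product and a contour integral in the manner of Hermite's interpolation formula.

\begin{lem}\label{lem:mu}
Let $\tau/\log M\to c\in[0,c_*)$ and $0<\delta<\frac12-\gamma(c)$. There is $r_1>1$ such that, for large $M$, some real sequence $\mu$ satisfies
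\begin{equation}\label{eq:adm}
\sum_k\mu(k)=0,\qquad\|\mu\|_1\leq1,\qquad\mu(1)=\dots=\mu(\tau)=0,
\end{equation}
together with
\[
\mu(0)=M^{-\gamma(c)-\delta},\qquad|\tilde\mu(x)|\leq M^{-1/2-\delta/5}\,r_1^{-x}\quad(x\geq0).
\]
\end{lem}

\paragraph{Proof}
Put $n=\tau+1$ and $t=\frac12(1+\frac\delta2)\log M$. As $c<c_*$, we have $t>n\kappa_*$ for large $M$. Thus
\[
\nu(\ud y)=\frac{t-n\varphi(y)}{2\pi}\,\ud y
\]
is a positive measure. This is where the critical constant enters.

\emph{Step 1: the potential of $\nu$.} For $\rho<\sigma<1$, let
\[
G(\eta,y')=\frac12\log\frac{(1+\sigma)^2+(y-y')^2}{(1-\sigma)^2+(y-y')^2}.
\]
This is the Green function of the right half-plane with pole $1+iy'$. Direct integration gives $\int G(\eta,y')\,\ud y'=2\pi\sigma$. Next, for fixed $\eta$, consider
\[
\zeta\mapsto\log\Big|\frac{\zeta+\bar\eta}{\zeta-\eta}\Big|-\log\Big|\frac{\sin\frac\pi2(\zeta+\bar\eta)}{\sin\frac\pi2(\zeta-\eta)}\Big| .
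\]
This function is bounded and harmonic on $0<\Re\zeta<1$. It vanishes on the left edge, equals $G(\eta,y')$ at $\zeta=1+iy'$, and equals $\log|B(\eta)/w(\eta)|$ at $\zeta=\rho$. The Poisson kernel of the strip at $\rho$ is $\varphi(y')/(2\pi)$ on the right edge. Therefore
\begin{equation}\label{eq:pot}
\int G(\eta,y')\,\nu(\ud y')=t\sigma-n\log|B(\eta)/w(\eta)| .
\end{equation}

\emph{Step 2: a Blaschke product.} Define $y_j$, $j\in\mathbb Z$, by $\int_0^{y_j}\ud\nu=j$. Since $|y_j|\geq2\pi|j|/t$, the points $1+iy_j$ are the zeros of a Blaschke product $A$ of the right half-plane, and $-\log|A(\eta)|=\sum_jG(\eta,y_j)$. The function $G(\eta,\cdot)$ is unimodal, with maximum $\log\frac{1+\sigma}{1-\sigma}$. The sum therefore differs from the integral \eqref{eq:pot} by at most twice this maximum.

Put $W=w^nA$. Then $|W|\leq1$ on the half-plane, and
\begin{equation}\label{eq:W}
\big|\log|W(\eta)|-n\log|B(\eta)|+t\sigma\big|\leq2\log\frac{1+\sigma}{1-\sigma}\qquad(\rho<\sigma<1).
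\end{equation}
Fix $\rho<\sigma_1<\sigma_2<\sigma_3<1$ such that
\[
\frac{\sigma_l}2-c\log B(\sigma_l)<\gamma(c)+\frac\delta4\quad(l=1,2),\qquad\Big(1+\frac\delta2\Big)\sigma_3\geq1 .
\]
By \eqref{eq:modB} and \eqref{eq:W}, for large $M$,
\[
|1/W|\leq\Lambda:=M^{\gamma(c)+3\delta/4}\qquad\text{on the lines }\sigma=\sigma_1\text{ and }\sigma=\sigma_2 .
\]
Also $|W|\leq CM^{-1/2}$ on the line $\sigma=\sigma_3$. By the maximum principle for bounded functions, this bound extends to $\sigma\geq\sigma_3$.

\emph{Step 3: interpolation.} For $l=1,2$ and $\sigma\neq\sigma_l$, let
\[
U_l(\eta)=\frac1{2\pi i}\int_{(\sigma_l)}\frac{\eta+\rho}{(\eta'+\rho)(\eta-\eta')}\,\frac{\ud\eta'}{W(\eta')} .
\]
The Cauchy--Schwarz inequality gives $|U_l(\eta)|\leq C\Lambda\,|\eta+\rho|\,|\sigma-\sigma_l|^{-1/2}$. Between the two lines, $1/W$ is bounded and holomorphic, so the residue theorem gives $U_1=U_2+1/W$ there. We can thus define a holomorphic function $\Gamma$ on the half-plane by
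\[
\Gamma=WU_1\quad(\sigma>\sigma_1),\qquad\Gamma=1+WU_2\quad(0<\sigma<\sigma_2).
\]
Regard $\Gamma$ as a function of $w$ in the unit disc. It has three properties.
\begin{itemize}
\item $\Gamma(w)=1+O(w^n)$ at $w=0$, by the second formula.
\item $|\Gamma|\leq C\Lambda$ on each fixed compact subset of the unit disc. To see this, use the first formula for $\sigma\geq(\sigma_1+\sigma_2)/2$ and the second elsewhere.
\item $|\Gamma|\leq C\Lambda M^{-1/2}$ on each fixed compact subset of the disc $\{\sigma>\sigma_3\}$.
\end{itemize}

\emph{Step 4: coefficients.} Fix $r<1$ with $r(1-2p)>w(\sigma_3)$. The closed disc $\{r(1-p+pz):|z|\leq1\}$ has real diameter $[r(1-2p),r]$, so it lies inside $\{\sigma>\sigma_3\}$. The same remains true with $|z|\leq r_1$, for some fixed $r_1>1$.

Let $\mu^0$ be the sequence of real parts of the Taylor coefficients of $\Gamma(rw)$. Then $\tilde{\mu^0}$ is the sequence of real parts of the Taylor coefficients of $\Gamma(r(1-p+pz))$. We have $\mu^0(0)=1$ and $\mu^0(1)=\dots=\mu^0(\tau)=0$. Cauchy's estimates give
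\[
\|\mu^0\|_1\leq C\Lambda,\qquad|\tilde{\mu^0}(x)|\leq C\Lambda M^{-1/2}r_1^{-x}.
\]
In particular, $\sum\mu^0=\sum\tilde{\mu^0}=O(\Lambda M^{-1/2})=o(1)$. Subtract this total from $\mu^0(0)$, which preserves both bounds with a larger $C$. Finally rescale so that the value at zero is $M^{-\gamma(c)-\delta}=M^{-\delta/4}/\Lambda$. The resulting sequence has all the stated properties.\cqfd

\bigskip
The next lemma is a form of Le Cam's two-point method. The device of placing mass at zero is also used by \citet{WY19}.

\begin{lem}\label{lem:two}
Let $g_0,g_1$ be laws of $X_i$ allowed by the model, and let $a\to0$ with $Ma\to\infty$. Consider $2M$ independent draws, either from $g_0$ or from $(1-a)g_1+ae_0$. Suppose that the two laws of a given statistic of the positive counts are at total variation distance $o(1)$. Then, for large $M$, every estimator based on that statistic has maximal risk at least $a/9$.
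\end{lem}

\paragraph{Proof}
In the second case, the positive counts have the same law as those of $N'$ species drawn from $g_1$, where $N'$ is binomial with parameters $2M$ and $1-a$. By Chebyshev's inequality, $M\leq N'\leq2M-Ma$ with probability tending to one. The event $\{\hat N\leq2M-Ma/2\}$ has the same probability in the two cases, up to $o(1)$. At some point of the model, we therefore have $|\hat N-N|\geq Ma/2$ with probability at least $\frac12-o(1)$. Since $N\leq2M$, the claim follows.\cqfd

\bigskip
Recall that a $\chi^2$ divergence of order $o(1/M)$ between two laws makes their $2M$-fold products close in total variation. Take first $g_0=g_1=\tilde f$ and $a=M^{-1/2-\delta}$. The divergence is at most $a^2/\{\alpha R_\theta(0)\}$, so $\mathcal R_M(\tau)\geq M^{-1/2-o(1)}$ for every $\tau$. This proves all the lower bounds when $c\geq c_*$. From now on $c<c_*$.

\paragraph{The two hypotheses.}
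Fix $\theta\in\Theta$. Let $\mu$ satisfy \eqref{eq:adm}, with $\mu(0)>0$ and $\mu(0)\to0$. Since $\frac12+\frac{\pi^2}{24}<1$, there is $F_0\in\mathcal F_\tau$ such that
\[
F_0(k)\geq\tfrac12|\mu(k)|+\tfrac14(k-\tau)^{-2}\qquad(k>\tau).
\]
Let $f_0=\alpha R_\theta+(1-\alpha)F_0$. For $0<\lambda\leq(1-\alpha)/2$, put $a=\lambda\mu(0)$. Then
\begin{equation}\label{eq:pair}
f_0+\lambda\mu=(1-a)f_1+ae_0 ,
\end{equation}
where $f_1$ is of the form \eqref{eq:model}, with the same $\theta$ and with $q=\alpha/(1-a)$. We now take $\mu$ from Lemma~\ref{lem:mu}. After subsampling, the divergence of \eqref{eq:pair} from $f_0$ is
\begin{equation}\label{eq:chi}
\lambda^2\sum_x\frac{\tilde\mu(x)^2}{\tilde f_0(x)}\leq\lambda^2M^{-1-2\delta/5}\sum_x\frac{r_1^{-2x}}{\tilde f_0(x)} .
\end{equation}

For $k=\lceil x/p\rceil$, we have $\lfloor(k+1)p\rfloor=x$, because $p<1/2$. So $x$ is a mode of $b_k$, and $b_k(x)\geq1/(k+1)$. If $x>p\tau$, then $k>\tau$, and hence $\tilde f_0(x)\geq(1+x)^{-3}/C$. These $x$ contribute $O(1)$ to the last sum in \eqref{eq:chi}. It remains to deal with $x\leq p\tau$.

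\paragraph{Part $(ii)$.}
Choose $\theta$ with $\log R_\theta(k)=o(k)$. For $x\leq p\tau$ we have $k\leq\tau$, and so $\tilde f_0(x)\geq\alpha R_\theta(k)/(k+1)\geq M^{-o(1)}$. With $\lambda=(1-\alpha)/2$, the divergence \eqref{eq:chi} is $o(1/M)$. Lemma~\ref{lem:two} gives $\mathcal R_M(\tau)\geq M^{-\gamma(c)-\delta}/C$, and $\delta$ is arbitrarily small.

\paragraph{Part $(iii)$.}
We may assume that $\gamma(c)+\frac c2\log\frac1{1-p}<\frac12$. The law $b_{\tau+1}$ is nondecreasing on $x\leq p\tau$, so on this range
\[
\tilde f_0(x)\geq\frac{1-\alpha}4\,b_{\tau+1}(0)=\frac{1-\alpha}4(1-p)^{\tau+1}.
\]
With $\lambda=\frac{1-\alpha}2(1-p)^{\tau/2}$, the divergence is again $o(1/M)$. Lemma~\ref{lem:two} applies, with $a=M^{-\gamma(c)-\frac c2\log\frac1{1-p}-\delta+o(1)}$.

\paragraph{Part $(i)$.}
Take $\lambda=(1-\alpha)/2$. The positive and negative parts $\Delta_\pm$ of $\lambda\tilde\mu$ have the same mass $m$, and $m=o(\varepsilon_M)$. Define
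\[
g_0=\frac{\tilde f_0+\Delta_+}{1+m},\qquad g_1=\frac{(1-a)\tilde f_1+\Delta_-}{1-a+m},\qquad a'=\frac a{1+m}.
\]
Both laws are allowed by $\mathcal P^\cor_M(\tau)$. By \eqref{eq:pair}, $g_0=(1-a')g_1+a'e_0$ exactly. Lemma~\ref{lem:two} gives $\mathcal R_M^\cor(\tau)\geq M^{-\gamma(c)-\delta}/C$. Together with the upper bound and $\mathcal R_M\leq\mathcal R^\cor_M$, this proves the theorem.\cqfd

\subsection{Proofs of Propositions~\ref{prop:filter}$(ii)$ and~\ref{prop:pool}}\label{sec:last}

For Proposition~\ref{prop:filter}$(ii)$, apply Lemma~\ref{lem:mu} with $c=1/(2\kappa)<c_*$ and $M=\lceil e^{2\kappa\tau}\rceil$. The identity $\langle h^*,\mu\rangle=\langle h,\tilde\mu\rangle$ gives
\[
M^{-\gamma(c)-\delta}\leq\beta_\tau(h)+O(M^{-1/2}).
\]
Since $\gamma(c)+\delta<1/2$, it follows that $\beta_\tau(h)\geq2M^{-1/2}\geq e^{-\kappa\tau}$ for large $\tau$.\cqfd

\bigskip
For Proposition~\ref{prop:pool}, let $\mu^0$ be the coefficient sequence of the polynomial
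\[
w\mapsto\int_w^{1-p}\zeta^\tau(1-p-\zeta)^s\,\ud\zeta .
\]
It vanishes on $\{1,\dots,\tau\}$ and satisfies $\|\mu^0\|_1\leq1+2^s$. Moreover
\[
\mu^0(0)=(1-p)^{\tau+s+1}\frac{\tau!\,s!}{(\tau+s+1)!}=M^{-c\log\frac1{1-p}+o(1)} .
\]
The polynomial has a zero of order $s+1$ at $w=1-p$, that is at $z=0$. Hence $\tilde{\mu^0}(x)=0$ for $x\leq s$.

Subtract $\sum_k\mu^0(k)$ from the coordinate $\tau+M$, and divide by $\log M$. For large $M$, the resulting sequence $\mu$ satisfies \eqref{eq:adm}, and $\tilde\mu(x)$ is exponentially small in $M$ for $x\leq s$. Use this $\mu$ in \eqref{eq:pair}, with $\lambda=(1-\alpha)/2$. The two laws of $\min(X_i,s+1)$ are then at total variation distance $o(1/M)$. The statistic $(D,n_1,\dots,n_s)$ is a function of these variables, so Lemma~\ref{lem:two} gives the result.\cqfd

\end{document}
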